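# How Much Must Consensus Sampling Leak?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus sampling combines $k$ generative models, of which $a<k/2$ may be adversarial, into one response or an abstention. When it is tuned to answer at overlap $\Delta$, its guarantee permits about $\log(1/\Delta)$ bits of steganographic leakage. We determine how much of this is necessary.

Fix $a<n\le k-a$ and $\beta\in(0,1)$. We consider aggregators that output only responses that some model could produce, and that abstain with probability at most $\beta$ whenever some $n$ models have overlap at least $\Delta$. For fixed $k$ and $\Delta\to0$, the optimal worst-case maximal leakage is $\log(1/\Delta)/(\lceil n/a\rceil-1)+O(1)$. The optimal worst-case mutual information is $(1-\beta+o(1))\log(1/\Delta)/\tau$, where $\tau$ is a coupon-collector time, equal to $n(H_n-1)$ for one adversary. Each optimum is attained by a robust black-box sampler.

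In particular, if overlap is required of all the safe models together, the leading term of the known maximal-leakage bound can be improved exactly when $a<k/3$. Samplers that are Pareto optimal for risk and abstention never achieve this improvement.

## 1 Introduction

A misaligned generative model can hide a message in an ordinary-looking response. Kalai, Kalai and Zamir [10] proposed to limit this channel by consulting several models and answering only where their probabilities agree. Suppose that $s$ of the $k$ models are safe and that the other $a=k-s$ are arbitrary. Their sampler is *$R$-robust*: it inflates the probability of any set of outputs by at most a factor of $R$ over the average of the safe models. They deduce that a response leaks at most $\log(R+1)$ bits.

To answer reliably when the safe models have overlap $\Delta$, their sampler takes $R$ of order $1/\Delta$, and so the bound is about $\log(1/\Delta)$ bits. Overlap can be exponentially small in the response length, which makes this bound linear in the length. It also does not improve as safe models are added. Since their sampler is Pareto optimal for risk and abstention, one might expect this leakage to be unavoidable. We show that it is sometimes unavoidable and sometimes far too large, and we find the exact leading constant.

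The idea is to choose whose agreement to ask for. Picture each model as uniform on a set of responses, and suppose that we output a random response common to a committee of models. A coalition inside the committee can steer the output only to the extent that its presence shrinks the common set. If $n$ models have overlap $\Delta$, then all of them together shrink it by a factor of at most $1/\Delta$. Remove these models $a$ at a time until at most $a$ remain. This takes at least $\lceil n/a\rceil-1$ steps, so one of the steps accounts for only a small share of the shrinkage.

For average leakage one can do better, because a small committee is likely to miss the adversary altogether. The aggregator then plays a game against a randomly placed coalition. The removals become random, and their number becomes a coupon-collector time.

**Contributions.** We study aggregators that must answer with probability $1-\beta$ whenever $n$ models overlap by $\Delta$. We give (a) a sampler with maximal leakage at most $\frac1\ell\log(e\ell R)$, where $\ell=\lceil n/a\rceil-1$; (b) a second sampler, with mutual information at most $\frac1\tau\log(2R+1)+s$; and (c) lower bounds matching both leading constants for fixed $k$. The lower bounds hold for every such aggregator that stays within the models' supports, whether or not it is robust or efficient. Both samplers are $R$-robust and make $O(R)$ oracle calls in expectation.

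The table gives the coefficient of $\log(1/\Delta)$ for one adversary and $n=k-1$. The mutual-information row omits the factor $1-\beta$.

| Number of models $k$ | 3 | 4 | 5 | 10 | 101 |
|---|---|---|---|---|---|
| Bound of [10], either measure | 1 | 1 | 1 | 1 | 1 |
| Optimal maximal leakage | 1 | 1/2 | 1/3 | 1/8 | 1/99 |
| Optimal mutual information | 1 | 2/5 | 3/13 | ≈ 1/16.5 | ≈ 1/419 |

**Limitations and costs.** The gains require joint overlap among more than $2a$ models, whereas the abstention bound of [10] needs only $a+1$. Our lower bounds show that this requirement is necessary. The running time still grows like $1/\Delta$. The second sampler also solves a linear program whose size is exponential in $k$.

**Organization.** Section 2 sets up the problem and states the main theorem. Section 3 attacks the Pareto-optimal sampler. Sections 4 and 5 present and analyze our samplers, and Section 6 proves the lower bounds. Sections 7 and 8 discuss related work and open questions. The appendix estimates $\tau$.

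## 2 Notation and Oracle Access Assumption

Throughout, $k=s+a$ and $1\le a<n\le s$. The output set $Y$ is countably infinite, for example the set of all strings, and $\bot$ denotes abstention. We write $\log$ for the base-2 logarithm and $H_n=\sum_{j\le n}1/j$. Given distributions $\mathbf p=(p_1,\dots,p_k)$ on $Y$, let $p_{(i)}(y)$ be the $i$th smallest of $p_1(y),\dots,p_k(y)$. The *overlap* of a nonempty $J\subseteq[k]$ is
$$\Delta(J)=\sum_{y}\min_{i\in J}p_i(y).$$

**Access assumption.** As in [10], our algorithms can sample from each $p_i$ and evaluate $p_i(y)$. An adversary chooses its distributions freely, but both oracles answer according to the chosen distributions. The lower bounds allow the aggregator to read $\mathbf p$ in full.

**Definition 2.1 (Aggregators).** An aggregator maps each $\mathbf p$ to a distribution $q$ on $Y\cup\{\bot\}$. It is

- *faithful* if $q(y)=0$ whenever $p_1(y)=\dots=p_k(y)=0$;
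- *$R$-robust* if $q(U)\le \frac Rs\sum_{i\in S}p_i(U)$ for all $U\subseteq Y$ and all $S\subseteq[k]$ of size $s$;
- *$(n,\Delta,\beta)$-live* if $q(\bot)\le\beta$ whenever $\Delta(J)\ge\Delta$ for some $J$ of size $n$.

Every robust aggregator is faithful. The case $n=s$ of liveness asks for an answer when all the safe models overlap. The abstention theorem of [10] makes their sampler live for every $n>a$ once $R\ge s\ln(1/\beta)/\Delta$.

**Definition 2.2 (Leakage).** An *attack* consists of a coalition $B\subseteq[k]$ of size $a$, fixed distributions for the safe set $S=[k]\setminus B$, and a finitely supported random message $M$ that determines the distributions of $B$. Let $q_m$ be the law of the output $Q$ when $M=m$. The *mutual-information leakage* and the *maximal leakage* [9] of an aggregator are
$$\mathcal I=\sup I(M;Q),\qquad \mathcal L=\sup\ \log\sum_{y\in Y\cup\{\bot\}}\max_m q_m(y),$$
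where both suprema range over all attacks.

These are the two quantities that [10] bounds by $\log(R+1)$, for a fixed prompt.

**Definition 2.3 (The two constants).** Let $\ell=\lceil n/a\rceil-1$. Given a distribution $w$ on the $a$-subsets of $[n]$, draw sets independently from $w$, and let $\sigma$ be the number of draws until at most $a$ elements remain uncovered. Define $\tau=\tau(n,a)=\min_w\mathbb E\,\sigma$.

The minimum exists because $\mathbb E\sigma=\sum_{t\ge0}\Pr[\sigma>t]$ is lower semicontinuous in $w$. Allowing sets smaller than $a$ does not lower it. Appendix A proves the following.

**Lemma 2.4 (The collection time).** Let $\rho=n/a$.

1. $\tau\ge\ell$, with equality exactly when $n\le2a$, in which case $\tau=\ell=1$.
2. $\tau(n,1)=n(H_n-1)$.
3. $\rho(\ln\rho-1)\le\tau\le(\ell+1)(H_{\ell+1}-1)$. Hence $\tau=\rho\ln\rho+O(\rho)$.

**Theorem 2.5 (Optimal leakage).** Fix $k,a,n$ and $\beta\in(0,1)$. Let $\mathcal L^*$ and $\mathcal I^*$ be the infima of $\mathcal L$ and $\mathcal I$ over all faithful $(n,\Delta,\beta)$-live aggregators. As $\Delta\to0$,
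$$\mathcal L^*=\frac{\log(1/\Delta)}{\ell}+O(1),\qquad \mathcal I^*=(1-\beta+o(1))\,\frac{\log(1/\Delta)}{\tau}.$$
Each is achieved, up to the stated error, by an $R$-robust sampler with $O(R)$ expected oracle calls. The first has $R=O(1/\Delta)$, and the second has $R=O(\log\log(1/\Delta)/\Delta)$.

For $n=s$, we have $\ell=\tau=1$ exactly when $a\ge k/3$. In that range the leading term of [10] is optimal, apart from the factor $1-\beta$ that abstaining on purpose saves in mutual information. When $a<k/3$, it can be at least halved.

## 3 Warm-up: attacking the Pareto-optimal sampler

Conditioned on answering, the sampler of [10] draws from $q^*(y)\propto\sum_{i\le s}p_{(i)}(y)$. Their Appendix C shows that every distribution that is Pareto optimal for risk and abstention has this form. We first check that a sharper analysis of such samplers cannot give Theorem 2.5.

**Lemma 3.1 (One model suffices).** Fix $k,a,n,\beta$. Suppose that an $(n,\Delta,\beta)$-live aggregator draws from $q^*$ whenever it answers. Then, as $\Delta\to0$,
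$$\mathcal L\ge\log(1/\Delta)-O(1),\qquad \mathcal I\ge(1-\beta-o(1))\log(1/\Delta).$$
In the attacks, only one model depends on the message, and the safe models have overlap at least $\Delta$.

*Proof.* Let $d=\lfloor1/\Delta\rfloor$ and $S=[s]$. Models $1,\dots,a$ are uniform on $\{y_0,\dots,y_{d-1}\}$. Each of the models $a+1,\dots,k-1$ puts mass $1/d$ on $y_0$ and the rest on an output of its own. Thus $\Delta(S)=1/d\ge\Delta$.

Fix $L=\lfloor(d-1)/K\rfloor$ disjoint $K$-subsets of $\{y_1,\dots,y_{d-1}\}$. The message $M$ is uniform on $[L]$, and model $k$ is uniform on the $M$th subset.

The sum $\sum_{i\le s}p_{(i)}(y)$ equals $(s-1)/d$ at $y_0$, equals $1/d$ on the chosen subset, and vanishes elsewhere. So the output falls in the chosen subset, and reveals $M$, with probability at least $\gamma=(1-\beta)K/(K+s-1)$. Hence $\mathcal L\ge\log(\gamma L)$ and $\mathcal I\ge\gamma\log L$. Take $K=1$ for the first claim and $K=\lceil\log d\rceil$ for the second. ∎

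The attack works because $q^*$ favors $y_0$, on which $k-1$ models agree, by only a constant factor over outputs on which $a+1$ models agree.

## 4 Sampling from a Shared Pool

Both of our algorithms first draw a pool of candidates and then select one. Fix a real $R\ge1$. Let $\Pi$ be a Poisson process on $Y\times[0,\infty)$ whose intensity is $R/s$ times the product of counting measure and Lebesgue measure.

Model $i$ *endorses* a point $x=(y,u)$ if $u<p_i(y)$. Let $T(x)$ be the set of models that endorse $x$. For nonempty $T\subseteq[k]$, let $P_T$ be the set of points of $\Pi$ endorsed by every member of $T$. Then $|P_T|$ is Poisson with mean $R\Delta(T)/s$. *Returning* $x$ means outputting its coordinate $y$.

**Lemma 4.1 (The pool).**

1. The endorsed points of $\Pi$, with their sets $T(x)$, can be generated from fewer than $2R$ samples in expectation and $k$ evaluations per sample.
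2. Any rule that only returns points with $|T(x)|>a$ is $R$-robust.
3. Any rule that answers whenever $P_J\neq\emptyset$ for some $J$ of size $n$ is $(n,\Delta,e^{-R\Delta/s})$-live, for every $\Delta>0$.

*Proof.* For each $i$, draw a Poisson$(R/s)$ number of samples $y\sim p_i$, and give each a height $u$ uniform in $[0,p_i(y))$. This is a Poisson process of the right intensity on the region that $i$ endorses. Keep a point only if $i=\min T(x)$. The retained regions partition the endorsed region, and the expected number of samples is $kR/s<2R$. This proves (1).

A point $(y,u)$ has more than $a$ endorsers exactly when $u<p_{(s)}(y)$. The probability of outputting $y$ is at most the expected number of such points, so
$$q(y)\le\frac Rs\,p_{(s)}(y)\le\frac Rs\sum_{i\in S}p_i(y)$$
for every $S$ of size $s$. Summing over $y\in U$ proves (2). Finally, $\Pr[P_J=\emptyset]=e^{-R\Delta(J)/s}$, which proves (3). ∎

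The process $\Pi$ does not depend on $\mathbf p$. In the analysis we may therefore take it to be independent of the message.

The first algorithm sorts candidates into tiers, so that a coalition can move a candidate by at most one tier.

> **Algorithm 1: Tiered sampling**
>
> 1. Generate the endorsed points of $\Pi$, and set $\lambda=(\ell R)^{1/\ell}$.
> 2. Give each point the tier $j(x)=\min\{\ell,\ \lceil|T(x)|/a\rceil-1\}$.
> 3. Give it weight $\omega(x)=\lambda^{j(x)}$ if $j(x)\ge1$, and $\omega(x)=0$ otherwise. Let $W=\sum_x\omega(x)$.
> 4. Return $x$ with probability $\omega(x)/\max\{W,\lambda^\ell\}$. With the remaining probability, return $\bot$.

The second algorithm chooses a committee by solving a zero-sum game.

> **Algorithm 2: Minimax sampling**
>
> 1. Generate the endorsed points of $\Pi$. If $P_J=\emptyset$ for every $J$ of size $n$, return $\bot$.
> 2. Let $\mathcal T=\{T\subseteq[k]:|T|>a,\ P_T\ne\emptyset\}$. For $T\in\mathcal T$ and $|B|=a$, set $c(T,B)=\log\big(|P_{T\setminus B}|/|P_T|\big)$.
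> 3. Find a distribution $\pi$ on $\mathcal T$ that minimizes $\max_B\mathbb E_{T\sim\pi}\,c(T,B)$.
> 4. Draw $T\sim\pi$, and return a uniformly random point of $P_T$.

Neither algorithm returns a point with at most $a$ endorsers. Both answer if some point has at least $n$ endorsers: in Algorithm 1 such a point has tier $\ell$, so $W\ge\lambda^\ell$. By Lemma 4.1, **both algorithms are $R$-robust and $(n,\Delta,e^{-R\Delta/s})$-live**.

## 5 Leakage properties

The two theorems in this section hold for every attack, with no assumption on overlap.

### 5.1 Maximal leakage

**Theorem 5.1 (Tiered sampling).** For every $R\ge1$, Algorithm 1 has
$$\mathcal L\le\frac{\log(e\ell R)}{\ell}.$$

For example, with $22$ models, one adversary, $n=21$ and $R=2^{20}$, the bound is below $1.3$ bits, whereas $\log(R+1)$ is about $20$.

*Proof.* Fix an attack and condition on $\Pi$. A point with no safe endorser has weight zero for every message. For each of the other points, let $j_0(x)$ and $\omega_0(x)$ be the tier and weight computed from $T(x)\cap S$ alone. Put
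$$W_0=\sum_x\omega_0(x),\qquad D_0=\max\{W_0,\lambda^\ell\},$$
and let $b$ be the number of these points with $j_0(x)=0$. None of these quantities depends on the message.

For every message, $j_0(x)\le j(x)\le j_0(x)+1$. Hence $W\ge W_0$, and the denominator in step 4 is at least $D_0$. This gives three bounds:

- A point with $j_0(x)\ge1$ is returned with probability at most $\lambda\,\omega_0(x)/D_0$.
- A point with $j_0(x)=0$ is returned with probability at most $\lambda^{1-\ell}$.
- The abstention probability is $\max\{0,1-W/\lambda^\ell\}\le1-W_0/D_0$.

Let $\Gamma(\Pi)$ be the sum, over all points and $\bot$, of the largest conditional probability that any message gives to that outcome. Since $\lambda\ge1$ and $W_0\le D_0$,
$$\Gamma(\Pi)\le\lambda\frac{W_0}{D_0}+\Big(1-\frac{W_0}{D_0}\Big)+b\lambda^{1-\ell}\le\lambda+b\lambda^{1-\ell}.$$
Each safe model endorses $R/s$ points in expectation, so $\mathbb Eb\le R$. A maximum of expectations is at most the expected maximum, and therefore
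$$\sum_y\max_mq_m(y)\le\mathbb E\,\Gamma(\Pi)\le\lambda+R\lambda^{1-\ell}=\Big(1+\frac1\ell\Big)\lambda\le(e\ell R)^{1/\ell}.\qquad∎$$

Algorithm 1 may abstain when only $a+1$ models overlap. One can instead answer in that case too, and keep the leakage bound whenever the safe models do overlap.

**Observation 5.2.** Change step 4 to return $x$ with probability $\omega(x)/W$ whenever $W>0$. This variant is $R$-robust and $(a+1,\Delta',e^{-R\Delta'/s})$-live for every $\Delta'>0$. In any attack in which some $n$ safe models have overlap at least $\Delta$,
$$\sum_y\max_mq_m(y)\le(e\ell R)^{1/\ell}+(R+1)e^{-R\Delta/s}.$$

*Proof.* The first two claims follow from Lemma 4.1. Let $J$ be the set of $n$ safe models. If $P_J\ne\emptyset$, the variant coincides with Algorithm 1 for every message. The event $P_J=\emptyset$ has probability at most $e^{-R\Delta/s}$. On it, $\Gamma(\Pi)$ is at most one plus the number of points with a safe endorser. Conditioning a Poisson process to avoid a region only removes points, so this has conditional expectation at most $1+R$. ∎

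### 5.2 Mutual information

The collection time enters through the value of the game in Algorithm 2.

**Lemma 5.3 (Value of the game).** Suppose that $P_J\neq\emptyset$ for some $J$ of size $n$. Then the value $v=\min_\pi\max_B\mathbb E_{T\sim\pi}c(T,B)$ satisfies
$$v\le\frac{\log\max_i|P_{\{i\}}|}{\tau}.$$

*Proof.* All costs are nonnegative, and we may assume $v>0$. By the minimax theorem, there is a distribution $w$ on coalitions with $\mathbb E_{B\sim w}\,c(T,B)\ge v$ for every $T\in\mathcal T$.

Draw $B_1,B_2,\dots$ independently from $w$. Set $T_0=J$ and $T_t=T_{t-1}\setminus B_t$, and let $\sigma$ be the first time at which $|T_t|\le a$. Each $B_t\cap J$ has at most $a$ elements, so $\mathbb E\sigma\ge\tau$.

For $t<\sigma$ we have $P_{T_t}\supseteq P_J\neq\emptyset$, so $T_t\in\mathcal T$. Moreover $T_{t+1}\ne\emptyset$. The costs telescope: for every integer $r$ with $1\le r\le\sigma$,
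$$\sum_{t<r}c(T_t,B_{t+1})=\log\frac{|P_{T_r}|}{|P_J|}\le\log\max_i|P_{\{i\}}|.$$
Given the past, each term with $t<\sigma$ has expectation at least $v$. Monotone convergence gives $v\,\mathbb E\sigma\le\log\max_i|P_{\{i\}}|$. ∎

**Theorem 5.4 (Minimax sampling).** For every $R\ge1$, Algorithm 2 has
$$\mathcal I\le\frac{\log(2R+1)}{\tau}+s.$$

*Proof.* Fix an attack with coalition $B$. Let $V=\bot$ if the algorithm abstains. Otherwise let $V=(T\setminus B,x)$, where $T$ is the committee and $x$ is the returned point. The output is a function of $V$, and $\Pi$ is independent of $M$. Thus $I(M;Q)\le I(M;V\mid\Pi)$.

Define a measure $r_\Pi$ by $r_\Pi(\bot)=2^{-s}$ and
$$r_\Pi(A,x)=\frac{2^{-s}}{|P_A|}\qquad\text{for }\emptyset\ne A\subseteq S,\ x\in P_A .$$
It has total mass at most one. It depends only on $\Pi$ and the safe models, so
$$I(M;V\mid\Pi)\le\mathbb E\ \mathrm{KL}\big(\mathrm{law}(V\mid M,\Pi)\,\big\|\,r_\Pi\big).$$

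Fix $M$ and $\Pi$. If the algorithm abstains, the divergence equals $s$. Otherwise, given $T$, the variable $V$ is uniform on $\{T\setminus B\}\times P_T$. Since $P_T\subseteq P_{T\setminus B}$, this distribution has divergence $s+c(T,B)$ from $r_\Pi$. By convexity, the mixture over $T\sim\pi$ has divergence at most $s+v$.

By Lemma 5.3, the divergence in either case is at most $s+\frac1\tau\log\big(1+\sum_i|P_{\{i\}}|\big)$. For every message, $\sum_i|P_{\{i\}}|$ has mean $kR/s<2R$. Jensen's inequality completes the proof. ∎

## 6 Lower bounds

Both constructions draw a random input on which the aggregator must answer. A faithful answer then has to depend on the distributions of some coalition.

### 6.1 Maximal leakage

**Theorem 6.1.** Let $g=\lceil k/a\rceil$ and $0<\Delta\le1$. Every faithful $(n,\Delta,\beta)$-live aggregator has
$$\mathcal L\ge\frac{\log(1/\Delta)}{\ell}-\log\frac{2g}{1-\beta}.$$
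This holds through an attack in which some $n$ safe models have overlap at least $\Delta$.

*Proof.* Split $[k]$ into $g$ blocks, all of size $a$ except possibly the last. Let $d=\lfloor\Delta^{-1/\ell}\rfloor\ge\Delta^{-1/\ell}/2$, and identify part of $Y$ with $[d]^g$. Draw $z\in[d]^g$ uniformly. Every model in block $j$ is uniform on $\{y\in[d]^g:y_j=z_j\}$.

Any models lying in $\ell+1$ blocks have overlap at least $d^{-\ell}\ge\Delta$. The first $\ell+1$ blocks contain at least $n$ models, so the aggregator answers with probability at least $1-\beta$. By faithfulness, every answer agrees with $z$ in some coordinate. Hence there are an index $j$ and a fixing of the other coordinates of $z$ for which
$$\Pr[Q\ne\bot,\ Q_j=z_j]\ge\frac{1-\beta}{g}.$$

Let the coalition be block $j$, padded with members of the first block if it is short. The message is $z_j$. Then
$$\sum_y\max_mq_m(y)\ge\sum_{m\in[d]}q_m(\{y:y_j=m\})\ge\frac{d(1-\beta)}{g}.$$
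The safe models form groups of size $a$, with at most one smaller group, each inside a block. So some $n$ of them lie in $\ell+1$ blocks. ∎

### 6.2 Mutual information

Here we build an input on which every committee has about the same cost against the optimal $w$ of Definition 2.3.

**Theorem 6.2.** For every $n$ with $a<n\le k$ and every $0<\Delta\le1$, each faithful $(n,\Delta,\beta)$-live aggregator has
$$\mathcal I\ge(1-\beta)\,\frac{\log(1/\Delta)}{\tau(n,a)}-3a-1.$$

*Proof.* Put $\theta=(\log(1/\Delta)-n)/\tau$. Since $\tau\ge\ell$ and $n\le(\ell+1)a$, we have $n/\tau\le2a$. It therefore suffices to prove $\mathcal I\ge(1-\beta)(\theta-1)-a$. We may assume that $\theta\ge1$ and that $\mathcal I$ is finite.

*The input.* Let $J=[n]$, and let $w$ attain $\tau$. For $T\subseteq J$, let $F(T)$ be the expected number of draws from $w$ until at most $a$ elements of $T$ remain uncovered. Then $F$ is monotone, $F(J)=\tau$, and
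$$\mathbb E_{B\sim w}\big[F(T)-F(T\setminus B)\big]=1\qquad\text{whenever }|T|>a.\tag{1}$$

Define integers $\nu_T$ for $T\subseteq[k]$ as follows:

- $\nu_T=\big\lceil2^{\theta(\tau-F(T))}\big\rceil$ for nonempty $T\subseteq J$;
- $\nu_{\{i\}}=1$ for $i\notin J$;
- $\nu_\emptyset=G$, an integer larger than all of the above;
- $\nu_T=0$ for every other $T$.

Whenever $\nu_T>0$, we have $\nu_{T\setminus B}\ge\nu_T$ for every $B$.

Take $\sum_T\nu_T$ outputs. Label them by subsets of $[k]$, uniformly at random subject to exactly $\nu_T$ outputs having label $T$. Call this labeling $\Lambda$, and let $p_i$ be uniform on $\{y:i\in\Lambda(y)\}$.

For $i\in J$, the support of $p_i$ has size at most $2^{n-1}\cdot2\cdot2^{\theta\tau}=1/\Delta$. All these supports contain the output labeled $J$, so $\Delta(J)\ge\Delta$. Let
$$\phi(T)=\Pr[Q\ne\bot,\ \Lambda(Q)=T],$$
where the probability includes the choice of $\Lambda$. Faithfulness and liveness give $\sum_{T\ne\emptyset}\phi(T)\ge1-\beta$.

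*The information available to one coalition.* We claim that every $B$ of size $a$ satisfies
$$\mathcal I\ge\sum_{T:\,\nu_T>0}\phi(T)\log\frac{\nu_{T\setminus B}}{\nu_T}-a.\tag{2}$$

Let $V$ be the labeling $y\mapsto\Lambda(y)\setminus B$. It determines the safe distributions. Conditioning on a value of $V$ gives an attack with message $\Lambda$, so $\mathcal I\ge I(\Lambda;Q\mid V)$.

Define $h(\Lambda,y)=\log(\nu_{\Lambda(y)\setminus B}/\nu_{\Lambda(y)})$ and $h(\Lambda,\bot)=0$. Let $Q'$ have the same conditional law as $Q$ given $V$, but be conditionally independent of $\Lambda$. The Donsker–Varadhan inequality states that $\mathrm{KL}(\mu\|\mu')\ge\mathbb E_\mu h-\log\mathbb E_{\mu'}2^h$. It gives
$$I(\Lambda;Q\mid V)\ge\mathbb E\,h(\Lambda,Q)-\log\mathbb E\,2^{h(\Lambda,Q')}.$$

The first term on the right is the sum in (2). For the second, fix $V$ and an output $y$ with $V(y)=A$. There are at most $2^a$ labels $T$ with $T\setminus B=A$, and for each of them,
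$$\Pr[\Lambda(y)=T\mid V]=\frac{\nu_T}{\sum_{T':\,T'\setminus B=A}\nu_{T'}}\le\frac{\nu_T}{\nu_A}.$$
Hence $\mathbb E\,2^{h(\Lambda,Q')}\le2^a$, which proves (2).

*Small labels are almost never output.* Every term of the sum in (2) is nonnegative. If $1\le|T|\le a$ and $\nu_T>0$, choosing $B\supseteq T$ gives $\phi(T)\log(G/\nu_T)\le\mathcal I+a$. So $\phi(T)\to0$ as $G\to\infty$, and
$$\liminf_{G\to\infty}\sum_{|T|>a}\phi(T)\ge1-\beta.$$

*Averaging over coalitions.* If $|T|>a$ and $\nu_T>0$, then $T\subseteq J$ and $T\setminus B\neq\emptyset$. Rounding up at most doubles $\nu_T$, so (1) gives
$$\mathbb E_{B\sim w}\log\frac{\nu_{T\setminus B}}{\nu_T}\ge\theta\,\mathbb E_{B\sim w}\big[F(T)-F(T\setminus B)\big]-1=\theta-1.$$
Average (2) over $B\sim w$ and let $G\to\infty$. This gives $\mathcal I\ge(1-\beta)(\theta-1)-a$. ∎

In this attack, the $n$ overlapping models include the coalition. One might instead count only attacks in which $n$ of the *safe* models overlap. To cover this, run the construction with $n+a\le k$ in place of $n$. Every safe set then contains $n$ members of $J$, and the same proof gives the bound with $\tau(n+a,a)$. By Lemma 2.4, this changes the constant by a factor that tends to one as $n/a\to\infty$.

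### 6.3 Proof of Theorem 2.5

The lower bounds are Theorems 6.1 and 6.2.

For maximal leakage, run Algorithm 1 with $R=s\ln(1/\beta)/\Delta$. It is $(n,\Delta,\beta)$-live, and Theorem 5.1 gives $\mathcal L\le\log(1/\Delta)/\ell+O(1)$.

For mutual information, let $\beta'=1/\log(1/\Delta)$, which is less than $\beta$ for small $\Delta$. With probability $(1-\beta)/(1-\beta')$, run Algorithm 2 with $R=s\ln(1/\beta')/\Delta$. Otherwise abstain. This aggregator is $R$-robust and $(n,\Delta,\beta)$-live. The initial coin is independent of the message, so Theorem 5.4 gives
$$\mathcal I\le\frac{1-\beta}{1-\beta'}\Big(\frac{\log(2R+1)}{\tau}+s\Big)=(1-\beta+o(1))\frac{\log(1/\Delta)}{\tau}.\qquad∎$$

## 7 Related Work

**Consensus sampling.** The model, the notions of overlap and robustness, and the bound $\log(R+1)$ are due to Kalai, Kalai and Zamir [10], who build on the copyright-protection work of Vyas, Kakade and Barak [16]. Cui et al. [6] remove abstention by returning a previously rejected candidate, and they study the resulting risk. Narang et al. [14] use token-level consensus rules for distillation. We know of no earlier improvement to the leakage bound in this model, and of no lower bound for general aggregators.

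**Private aggregation.** The closest algorithmic precedent is Hot PATE [5]. It couples the models' samples through shared randomness and applies a thresholded or differentially private rule to the votes. Our pool is a Poisson version of such coordinated sampling, and Poisson couplings of this kind are standard [12]. The weights in Algorithm 1 come from the exponential mechanism [13], and discarding weakly supported candidates follows the choosing mechanism [2]. These works give privacy guarantees and do not determine optimal leakage as a function of overlap. Saeidian et al. [15] bound the maximal leakage of noisy voting in private teacher ensembles. Our lower bounds share the strategy of fingerprinting arguments [4], which show that a useful output must correlate with some part of a random input.

**Coupon collecting.** For single coupons, uniform drawing minimizes the time needed to collect any given number of them [1]. This implies Lemma 2.4(2), and the appendix includes a short proof for completeness. For drawings in groups, uniform drawing need not be optimal [3]. Zderzhikov and Shabanov [17] show that a partition into blocks minimizes the *full* collection time when the group size divides the number of coupons. Our collector stops with $a$ coupons missing, and we bound its time using Finner's inequality [7], as in the analysis of read-$k$ families [8].

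**Fault tolerance.** The threshold $a<k/3$ coincides with that of Byzantine agreement [11]. Here it arises from a covering condition: it holds exactly when two coalitions cannot cover the safe set.

## 8 Conclusions, Limitations, and Future Work

For a fixed number of models and small overlap, the leakage that consensus forces is $\log(1/\Delta)$ divided by a covering time, with a further factor $1-\beta$ for mutual information. The covering time is the minimum possible number of draws for maximal leakage, and the minimum expected number of independent draws for mutual information.

**Limitations.** The lower bounds are worst-case statements in which the sender and receiver may know the safe models. Our samplers are $R$-robust, but by Lemma 3.1 they must give up Pareto optimality on some inputs when $n>2a$. The constant $\tau$ is characterized exactly for all parameters, but we have a closed form only when $a=1$ or $n\le2a$. The additive $s$ in Theorem 5.4 makes that bound useful only when $\log R$ is large compared with the number of models.

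**Future directions.** We use different samplers for the two measures, and we have not determined which pairs $(\mathcal L,\mathcal I)$ a single sampler can achieve. We also conjecture that the upper bound in Lemma 2.4(3) is exact when $a$ divides $n$.

## A The collection time

*Proof of Lemma 2.4.*

**Part 1.** At least $n-a$ elements must be covered, at most $a$ per draw, so $\sigma\ge\lceil(n-a)/a\rceil=\ell$. If $n\le2a$, one draw always suffices. If $n>2a$, then $\ell\ge2$. The first two draws coincide with positive probability, and in that event $\sigma>\ell$.

**Upper bounds in parts 2 and 3.** Cover $[n]$ by $\ell+1$ sets of size $a$, and let $w$ be uniform on them. Once all but one of these sets have been drawn, at most $a$ elements remain uncovered. This takes $\sum_{j=2}^{\ell+1}(\ell+1)/j=(\ell+1)(H_{\ell+1}-1)$ draws in expectation. For $a=1$ we have $\ell+1=n$.

**Lower bound in part 2.** Let $a=1$, and let $w$ satisfy $\mathbb E\sigma<\infty$. For $j\ge2$, let $U_j$ be the uncovered set when $j$ elements remain. The expected time spent at $U_j$ is $1/w(U_j)$. By Cauchy–Schwarz,
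$$\mathbb E[w(U_{j-1})\mid U_j]=w(U_j)-\frac{\sum_{i\in U_j}w_i^2}{w(U_j)}\le\Big(1-\frac1j\Big)w(U_j).$$
Since $w(U_n)=1$, induction gives $\mathbb E\,w(U_j)\le j/n$. Jensen's inequality then yields $\mathbb E\sigma\ge\sum_{j=2}^nn/j=n(H_n-1)$.

**Lower bound in part 3.** We use the following form of Finner's inequality [7]. Let $f_1,\dots,f_n\ge0$ be functions of a family of independent random variables, each of which is an argument of at most $a$ of the functions. Then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^a)^{1/a}$.

Let the draws arrive at the times of a rate-one Poisson process. This leaves the expected stopping time unchanged, and it makes the arrivals of different sets independent. Let $r_i=\Pr_{B\sim w}[i\in B]$. The average of the $r_i$ is $1/\rho$. Let $X_t$ be the number of elements uncovered at time $t$, divided by $a$, and put $\mu=\rho e^{-t/\rho}$.

For $0<z\le1$, apply Finner's inequality with $f_i=z^{1/a}$ if $i$ is uncovered at time $t$, and $f_i=1$ otherwise. Together with convexity of the exponential, this gives
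$$\mathbb E\,z^{X_t}\le\prod_i\big(1-(1-z)e^{-r_it}\big)^{1/a}\le\exp\Big(-\frac{1-z}{a}\sum_ie^{-r_it}\Big)\le e^{-(1-z)\mu}.$$

For $t\le\rho\ln\rho$ we have $\mu\ge1$. Taking $z=1/\mu$, Markov's inequality gives $\Pr[X_t\le1]\le\mu e^{1-\mu}$. Changing variables from $t$ to $\mu$,
$$\mathbb E\sigma\ge\int_0^{\rho\ln\rho}\big(1-\mu e^{1-\mu}\big)\,dt=\rho\ln\rho-\rho\int_1^\rho e^{1-\mu}\,d\mu\ge\rho(\ln\rho-1).\qquad∎$$
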